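# Sharp Condition Numbers and PSNR Laws for Box-Constrained Deblurring of Randomly Saturated Images from Several Blurs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the number and the type of blurs matter in multi-blur image restoration once the variational inequality enforces the pixel range $[0,1]$. We consider noise-free periodic blurs with fixed, finitely supported, nonnegative kernels. The $n\times n$ image is random, and each pixel is black, and each is white, with conditional probability bounded below. For every such family of blurs, the constrained condition number has exact order $(\log n)^\beta$ with high probability. The rational number $\beta$ is determined by the largest ellipses on which all the transfer functions are small. It equals $1$ for simple straight zero lines, $2/3$ for simple zero curves of nonvanishing curvature, $1/2$ for transversal common zeros, and $0$ if there is no common zero. For large $k$ and $n\ge 2k$, the expected mean square error after $k$ iterations is $\exp(-\Theta(k^{1/(1+2\beta)}))$. This holds for the parallel projection method from every nonrandom start, and for the subgradient extragradient-line method on the averaged operator from the worst start.

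*Keywords.* Variational inequality, Image deblurring, Error bound, Subgradient extragradient-line algorithm, Lifshitz tail

## 1. Introduction and Definitions

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $B_1,\dots,B_N:H\to H$ be monotone. We write $\Psi$ for the set of $x^*\in C$ such that
$$\langle B_ix^*,x-x^*\rangle\ge0,\qquad \forall x\in C,\ i=1,\dots,N. \tag{1}$$
These points are the common fixed points of the maps $P_C(I-\tau B_i)$, which suggests the parallel projection method
$$x_{k+1}=\frac1N\sum_{i=1}^NP_C(x_k-\tau B_ix_k). \tag{2}$$

Korpelevich [10] added a second projection to each step, and Censor, Gibali and Reich [2] showed that a half-space suffices for it. With a line search, their step for an operator $B$ is
$$\begin{cases}y=P_C(w-\tau Bw),\\ T=\{x:\langle w-\tau Bw-y,x-y\rangle\le0\},\\ \mathcal S_B(w)=P_T(w-\tau By).\end{cases}\tag{3}$$
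Here $\gamma,\mu\in(0,1)$, and $\tau$ is the first of $1,\gamma,\gamma^2,\dots$ with $\tau\|Bw-By\|\le\mu\|w-y\|$.

Suantai, Peeyada, Cholamjiak and Dutta [16] combined (3) with inertia and a shrinking projection. Starting from $C_1=C$, their algorithm is
$$\begin{cases}w_k=x_k+\alpha_k(x_k-x_{k-1}),\qquad z_k^i=\mathcal S_{B_i}(w_k),\\ \bar z_k=\text{a point among } z_k^1,\dots,z_k^N\text{ farthest from }x_k,\\ C_{k+1}=\{z\in C_k:\|\bar z_k-z\|\le\|w_k-z\|\},\qquad x_{k+1}=P_{C_{k+1}}x_1.\end{cases}\tag{4}$$
They proved strong convergence, without a rate. They then restored images from all seven combinations of a Gaussian, an out-of-focus and a motion blur, and found that the peak signal-to-noise ratio (PSNR) improves as blurs are added.

For unconstrained problems the benefit of several blurs is classical: one blur recovers the frequencies that another destroys (see [8]). But (1) also contains the set $C$, which plays no part in the discussion of deblurring in [16]. This leads to our question.

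*When $C$ is the set of admissible pixel values, how much is each additional blur still worth, and does its type matter?*

A **blur kernel** is a finitely supported function $a:\mathbb Z^2\to[0,\infty)$ with sum $1$. Fix kernels $a_1,\dots,a_N$. Let $H=\ell^2(\mathbb Z_n^2)$ and $C=[0,1]^{\mathbb Z_n^2}$, and let $A_i$ be periodic convolution with $a_i$. For a true image $u\in C$, put
$$b_i=A_iu,\qquad M_i=A_i^TA_i,\qquad B_ix=A_i^T(A_ix-b_i)=M_i(x-u).$$
Thus $u\in\Psi$ and $0\preceq M_i\preceq I$. We also put
$$M=\frac1N\sum_iM_i,\qquad B=\frac1N\sum_iB_i,\qquad \|f\|_M^2=\langle Mf,f\rangle,$$
and use the same notation for convolution on $\mathbb Z^2$. With $\hat a(\xi)=\sum_sa(s)e^{-2\pi is\cdot\xi}$, the Fourier multiplier of $M$ is $h^2$, where
$$h(\xi)=\Big(\frac1N\sum_i|\hat a_i(\xi)|^2\Big)^{1/2}\le 1.$$
Let $Z=\{h=0\}\subset\mathbb T^2=\mathbb R^2/\mathbb Z^2$ be the set of frequencies destroyed by all the blurs.

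Positive constants $c,K$, thresholds $t_0,n_0,k_0$, and the constants in $\asymp$ depend only on the kernels, the number $p$ below and the algorithm parameters. They may change from line to line.

The **constrained condition number** is
$$\kappa(u)=\sup_{v\in C,\ v\ne u}\frac{\|v-u\|}{\|v-u\|_M}\in[1,\infty].$$
If $Z\neq\emptyset$ and no pixel of $u$ is black ($0$) or white ($1$), then $\kappa(u)\ge cn$. Indeed, $h$ is Lipschitz and some grid frequency lies within $1/n$ of $Z$. We study images on which the constraint is active.

**Definition 1.1.** Let $0<p\le1/2$. A random image $u\in C$ is **$p$-saturated** if, in some ordering of the pixels and conditionally on the preceding ones, each pixel is black with probability at least $p$ and white with probability at least $p$.

Examples are uniformly random 8-bit images, Ising fields at any positive temperature, and any fixed picture in which a small fraction of the pixels is independently turned black or white before blurring.

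**Definition 1.2.** For $t\ge1$, let
$$\omega(t)=\min\Big\{\max_{|\eta|\le1}h(\xi+Q\eta):\ \xi\in[0,1]^2,\ Q\in\mathbb R^{2\times2},\ \|Q\|\le1,\ |\det Q|=1/t\Big\}.$$

We prove that $\omega(t)\asymp t^{-\beta}$ for some $\beta\geq 0$, and that $\kappa(u)\asymp(\log n)^\beta$ with high probability for $p$-saturated images. We then find the exact order of the PSNR for (2), and for (3) applied to $B$ from the worst start. For (4) we prove upper bounds that are polylogarithmic in $n$.

It is known that a box constraint can replace missing measurements. Donoho and Tanner [3] treat random measurement matrices. Mao [13] treats binary images with incomplete frequency information; see also [12] for the integer constraint. We know of no earlier determination of the order of $\kappa(u)$ for a fixed blur with spectral zeros.

The mechanism behind our result is the rare-region effect known as a Lifshitz tail, and the balance that gives a stretched exponential goes back to Donsker and Varadhan [4]. The closest work is that of Klopp and Wolff [9]. They showed that the Lifshitz exponent of a two-dimensional random Schrödinger operator is determined by the geometry of the band edge. In our problem the randomness lies in a one-sided constraint rather than in a linear operator, and we obtain bounds up to constant factors as well as the exponent.

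## 2. Main result

We use the following published results.

- **(T1)** In the o-minimal structure $\mathbb R_{\rm an}$, a positive definable function on $[1,\infty)$ is asymptotic to $ct^r$ with $r$ rational [5]. Definable sets and functions have finite $C^2$ cell decompositions [6].
- **(T2)** Turán's lemma [14]: if $P(x)=\sum_{j=1}^Dc_je^{i\lambda_jx}$ with real $\lambda_j$, and $J\subset I$ are intervals, then $\sup_I|P|\le(K|I|/|J|)^{D-1}\sup_J|P|$, with $K$ absolute.
- **(T3)** Dudley's inequality [11]: a centered process with subgaussian increments has expected supremum at most $K\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr$, where $\mathcal N(r)$ is the covering number of the index set in the increment metric. The dual Sudakov inequality [11]: the covering numbers of a Euclidean unit ball in a seminorm $|\cdot|_*$ satisfy $r\sqrt{\log\mathcal N(r)}\le K\,\mathbb E|G|_*$, where $G$ is standard Gaussian.
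- **(T4)** A convex $L$-Lipschitz function $X$ of independent $[0,1]$-valued variables satisfies $\mathbb P(X>\mathbb EX+r)\le e^{-r^2/(2L^2)}$ [1, Theorem 6.10].

**Theorem 2.1.** *For every finite family of blur kernels there is a rational $\beta\ge0$ such that $\omega(t)\asymp t^{-\beta}$ for $t\ge1$. Let $u$ be $p$-saturated.*

*(i) If $t\ge t_0$ and $n\ge2\lceil t^{1+2\beta}\rceil$, there is a random integer $W_t\ge0$ with $\mathbb EW_t\le n^2e^{-ct}$ such that*
$$\|v-u\|^2\le Kt^{2\beta}\|v-u\|_M^2+2W_t,\qquad\forall v\in C. \tag{5}$$

*(ii) If $n\ge n_0$, then with probability at least $1-2/n$,*
$$c(\log n)^\beta\le\kappa(u)\le K(\log n)^\beta.$$

*Proof.* We may generate $u$ as follows. Give the pixels independent marks: black with probability $p$, white with probability $p$, and none otherwise. Then go through the pixels in order. A marked pixel takes the colour of its mark, and an unmarked pixel is drawn from the remaining part of its conditional law. Let $\zeta_s$ be the indicator of a black mark at $s$.

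**Claim 1.** *The exponent $\beta$ exists.*

The minimum defining $\omega(t)$ is attained by compactness. It is positive because $h^2$ is a nonzero trigonometric polynomial. Shrinking an ellipse shows that $\omega$ is nonincreasing. Since $\omega$ is definable in $\mathbb R_{\rm an}$, the claim follows from (T1).

**Claim 2.** *Let $E=\{\xi\in\mathbb T^2:h(\xi)<\omega(t)\}$. If $g\in\ell^2(\mathbb Z^2)$ and $\hat g$ vanishes outside $E$, then*
$$\|g\|_4^4\le Kt^{-1}\|g\|^4. \tag{6}$$

We adapt the $L^4$ overlap method of planar Fourier restriction theory (see [7]). Up to a null set, regard $E$ as a subset of $(0,1)^2$. Every closed parallelogram in $E$ has area less than $4/t$. Otherwise its inscribed ellipse would contradict the definition of $\omega(t)$.

Apply (T1) to the family $\{h<\delta\}$, with $\delta$ as an additional variable. Up to a null set, $E$ is then a disjoint union of at most $K$ cells
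$$D=\{(x,y):x\in I,\ \varphi(x)<y<\varphi(x)+w(x)\}.$$
Here $I$ is an open interval, $\varphi$ is $C^2$ and either convex or concave, and $w>0$ is monotone. The last two properties are obtained by subdividing according to the signs of $\varphi''$ and $w'$. The number of cells is bounded independently of $t$, so it suffices to prove (6) for complex $g$ with $\hat g$ supported in one cell.

For $j\ge1$, let $D_j$ be the part of $D$ above the interval $I_j=\{2^{-j}<w\le2^{1-j}\}$. We show that
$$|D_j\cap(z-D_l)|\le Kt^{-1}2^{j-l},\qquad l\ge j,\ z\in\mathbb R^2. \tag{7}$$
Put $\delta=2^{-j}$ and $\psi(x)=\varphi(x)+\varphi(z_1-x)$. The first coordinate of any point of the intersection lies in
$$\{x\in I_j\cap(z_1-I_l):\ 0<z_2-\psi(x)<4\delta\}.$$
Since $\psi$ is convex or concave, this set consists of at most two intervals.

Let $J$ be a nondegenerate compact subinterval of one of them. On the middle third of $J$ we have $|\psi'|\le12\delta/|J|$. The derivatives of the two summands of $\psi$ are monotone in the same direction, so $\varphi'$ varies there by at most $24\delta/|J|$. Hence, on a subinterval $J'$ of length $|J|/96$, the function $\varphi$ is within $\delta/4$ of an affine function $L$. The parallelogram
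$$\{(x,y):x\in J',\ L(x)+\delta/3\le y\le L(x)+2\delta/3\}$$
lies in $D$, and therefore $|J|\le K2^j/t$. The vertical sections of $z-D_l$ have length at most $2^{1-l}$. This proves (7).

The same bound holds on $\mathbb T^2$, since at most four lifts of $z$ contribute. Define $g_j$ by $\hat g_j=1_{D_j}\hat g$. Applying Cauchy–Schwarz to $\hat g_j*\hat g_l$ gives
$$\|g_jg_l\|^2\le Kt^{-1}2^{-|j-l|}\|g_j\|^2\|g_l\|^2.$$
Consequently,
$$\|g\|_4^2=\|g^2\|\le Kt^{-1/2}\sum_{j,l}2^{-|j-l|/2}\|g_j\|\|g_l\|\le Kt^{-1/2}\|g\|^2.$$

**Claim 3.** *Put $\ell=\lceil t^{1+2\beta}\rceil$, $\rho=\max a_1$ and $\varepsilon=\rho\sqrt p/(16\sqrt N)$. Call an $\ell\times\ell$ square $\Lambda$ bad if some real unit vector $f$, supported in $\Lambda$ and nonnegative at the black pixels of $u$, satisfies $\|f\|_M<\varepsilon\omega(t)$. If $t\ge t_0$ and $n\ge2\ell$, then $\mathbb P(\Lambda\text{ is bad})\le e^{-ct}$.*

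For large $t$, the length $\ell$ exceeds the range of $M$. As $n\ge2\ell$, we may then compute $\|f\|_M$ on $\mathbb Z^2$. Let $\Pi$ be the Fourier projection onto $E$. It preserves real functions because $E=-E$. Let $\mathcal F$ be the real unit ball of its range, and put
$$X=\sup_{g\in\mathcal F}\sum_{s\in\Lambda}(p-\zeta_s)\,g_-(s)^2,$$
where $g_\pm=\max(\pm g,0)$.

Suppose that $f$ witnesses that $\Lambda$ is bad. Since $a_1\ge0$,
$$\rho\|f_+\|\le\|a_1*f_+\|\le\|a_1*f\|+\|f_-\|\le\rho/2+\|f_-\|.$$
Together with $\|f_+\|+\|f_-\|\ge1$, this gives $\|f_-\|\ge\rho/4$. The function $g=\Pi f$ satisfies $\|f-g\|\le\|f\|_M/\omega(t)<\varepsilon$. Hence
$$\sum_{s\in\Lambda}g_-(s)^2\ge\rho^2/64,\qquad\sum_{s\in\Lambda}\zeta_sg_-(s)^2\le\varepsilon^2.$$
So a bad square forces $X\ge3\varepsilon^2$.

We bound $\mathbb EX$ by chaining in the supremum norm, as Rudelson and Vershynin do in [15]. Write $|g|_*=\max_{s\in\Lambda}|g(s)|$. For $g,g'\in\mathcal F$,
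$$\|(g_-)^2-(g'_-)^2\|_{\ell^2(\Lambda)}\le2|g-g'|_*.$$
By Hoeffding's inequality, the process defining $X$ has subgaussian increments for $|\cdot|_*$.

We have $g(s)=\langle g,\Pi1_s\rangle$ and $\|\Pi1_s\|^2=(\Pi1_s)(s)=|E|$. Applying (6) to $\Pi1_s$ gives $|E|\le Kt^{-1/2}$. We may restrict $\mathcal F$ to the span of the vectors $\Pi1_s$, $s\in\Lambda$, whose dimension is at most $\ell^2$. The dual Sudakov inequality and a volume comparison give
$$\sqrt{\log\mathcal N(r)}\le\min\Big\{Kr^{-1}\sqrt{|E|\log\ell},\ \ell\sqrt{\log(1+2/r)}\Big\},$$
and $\mathcal N(r)=1$ for $r\ge1$. Splitting Dudley's integral at $r=\ell^{-2}$, we obtain
$$\mathbb EX\le K\ell^{-1}(\log\ell)^{1/2}+Kt^{-1/4}(\log\ell)^{3/2}\le\varepsilon^2,\qquad t\ge t_0.$$
Finally, $X$ is convex in $(\zeta_s)$, and its Lipschitz constant is at most $\sup_{\mathcal F}\|g\|_4^2\le Kt^{-1/2}$. The claim follows from (T4).

**Claim 4.** *Part (i) and the upper bound in (ii) hold.*

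Let $\Lambda_z$, $z\in\mathbb Z_n^2$, be the translates of $\Lambda$, and let $W_t$ be the number of bad ones. By Claim 3, $\mathbb EW_t\le n^2e^{-ct}$. For $v\in C$, put $f=v-u$ and $f_z=\ell^{-1}1_{\Lambda_z}f$. Then $f_z\ge0$ at black pixels, $\|f_z\|\le1$, and $\sum_z\|f_z\|^2=\|f\|^2$. If $m$ is the convolution kernel of $M$, then
$$\sum_z\|f_z\|_M^2=\sum_ym(y)\Big(1-\frac{|y_1|}\ell\Big)\Big(1-\frac{|y_2|}\ell\Big)\sum_sf(s)f(s-y)\le\|f\|_M^2+\frac K\ell\|f\|^2.$$
Keeping only the squares that are not bad, we get
$$\varepsilon^2\omega(t)^2\big(\|f\|^2-W_t\big)\le\|f\|_M^2+K\ell^{-1}\|f\|^2.$$
For $t\ge t_0$ we have $K/\ell\le\varepsilon^2\omega(t)^2/2$, and (5) follows.

Now let $t$ be a large constant multiple of $\log n$. Then $\mathbb P(W_t\ne0)\le1/n$, and $W_t=0$ implies $\kappa(u)\le K(\log n)^\beta$.

**Claim 5.** *For each $t\ge1$ there is a real unit vector $f_0\in\ell^2(\mathbb Z^2)$ whose support $S_0$ has cardinality and diameter at most $Kt$, and which satisfies*
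$$\|Mf_0\|\le Kt^{-2\beta}. \tag{8}$$
*Moreover, the lower bound in (ii) holds.*

We use a wave packet of Knapp type. Let $\xi,Q$ attain $\omega(t)$. Applying (T2) to $h^2$ on lines through $\xi$ gives
$$h(\xi+Q\eta)^2\le K(1+|\eta|)^K\omega(t)^2,\qquad\eta\in\mathbb R^2.$$
Fix a nonzero smooth function $\chi$ supported in the unit disk, and let $F(x)=e^{2\pi i\xi\cdot x}\chi(Q^Tx)$. Let $M$ act on $L^2(\mathbb R^2)$ by the same combination of integer translations. Since $\hat F(\xi+Q\eta)=t\hat\chi(\eta)$ and $\hat\chi$ decays rapidly,
$$\|MF\|_{L^2}\le K\omega(t)^2\|F\|_{L^2}.$$
By averaging over $y\in[0,1)^2$, some nonzero sequence $s\mapsto F(s+y)$ satisfies the same inequality. So does a nonzero real or imaginary part of it, which we normalize to obtain $f_0$.

The unit squares centered at the points $s+y$, $s\in S_0$, lie in the ellipse $\{|Q^Tx|\le2\}$. This ellipse has area $4\pi t$ and diameter at most $4t$, which proves the first assertion.

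Put $\Gamma=S_0+\operatorname{supp}m$. This set contains $S_0$ and also has cardinality and diameter at most $Kt$. We record a fact that will be used again.

**(P)** *If $n\ge Kt$, then $\mathbb Z_n^2$ contains at least $cn^2/t^2$ disjoint translates of $\Gamma$. Prescribe a black-and-white pattern on each. The marks realize these patterns independently, each with probability at least $p^{Kt}$.*

Prescribe black where $f_0>0$ and white where $f_0<0$. Let $t$ be a small constant multiple of $\log n$, so that $p^{Kt}\ge1/n$. The probability that no translate carries the pattern is at most $\exp(-cn/\log^2n)\le1/n$. Where the pattern occurs, the corresponding translate of $f_0$ satisfies $u+f_0\in C$. By (8),
$$\kappa(u)\ge\|f_0\|_M^{-1}\ge c(\log n)^\beta.$$
This completes the proof. ∎

The exponent can be read off from the zero set in the usual cases.

**Proposition 2.2.** *If $Z=\emptyset$, then $\beta=0$. Suppose instead that $Z\ne\emptyset$ and $h\asymp\operatorname{dist}(\cdot,Z)$.*

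*(a) If $Z$ is finite, then $\beta=1/2$.*

*(b) Let $Z$ be a finite disjoint union of smooth closed curves. If $Z$ contains a segment, then $\beta=1$. If its largest order of contact with a line is $q<\infty$, then $\beta=q/(q+1)$. In particular, nonvanishing curvature gives $\beta=2/3$.*

*Proof.* The first statement is clear. When $Z\neq\emptyset$, the largest ellipse in $\{h\le\delta\}$ with semi-axes at most $1$ has area of order $\delta^{1/\beta}$ as $\delta\to0$. In case (a) this area is of order $\delta^2$.

In case (b), let $d$ be the signed distance to $Z$. An ellipse in $\{|d|\le K\delta\}$ has minor semi-axis at most $K\delta$. If $Z$ contains a segment, semi-axes of orders $1$ and $\delta$ are attained.

If $q<\infty$, compactness gives $\max_{1\le j\le q}|\partial_e^jd|\ge c$ near $Z$, for every unit vector $e$. By Taylor's formula and the equivalence of norms on polynomials, $\max|d|\ge cL^q$ on every short segment of length $L$ near $Z$. So the major semi-axis is at most $K\delta^{1/q}$. Both bounds are attained along a tangent of contact order $q$, and the area is of order $\delta^{1+1/q}$. ∎

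We illustrate the theorem with seven cases arranged as in [16].

**Example 2.3.** Let $a_1$ be the $9\times9$ Gaussian kernel with standard deviation $4$ used in [16]. So that the zeros can be found by hand, we simplify the other two kernels. Let $a_2$ be uniform on the five lattice points of the closed unit disk, and let $a_3$ be uniform horizontal motion over $21$ pixels. With $c_j=\cos2\pi\xi_j$, the transforms are constant multiples of
$$G(c_1)G(c_2),\qquad1+2c_1+2c_2,\qquad\frac{\sin21\pi\xi_1}{\sin\pi\xi_1},$$
where $G(\cos x)=1+2\sum_{j=1}^4e^{-j^2/32}\cos jx$.

At the points $-1,-0.9,-0.6,-0.5,0.1,0.2,0.6,0.8$, the quartic $G$ takes the rounded values $0.53,-0.26,-0.27,0.05,0.13,-0.25,-0.77,1.49$. It therefore has one simple root in each of
$$(-1,-0.9),\quad(-0.6,-0.5),\quad(0.1,0.2),\quad(0.6,0.8).$$
No two roots, equal or distinct, have sum $-1/2$. No root is algebraic, since $e^{-1/32}$ is transcendental.

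*One blur.* For $a_1$ we have $h\asymp\operatorname{dist}(\xi_1,Y)\operatorname{dist}(\xi_2,Y)$ with $Y\subset\mathbb T$ finite. Let $r_1,r_2$ be the norms of the rows of $Q$. The condition $\operatorname{dist}(\xi_j,Y)<\epsilon r_j$ holds on at most a fraction $K\epsilon$ of the ellipse. Hence the maximum of $h$ on the ellipse is at least $cr_1r_2\ge c|\det Q|$. A thin ellipse along a zero line attains this order, so $\beta=1$.

For $a_2$, the curve $c_1+c_2=-1/2$ is regular. Its curvature is a nonzero multiple of $(c_1+c_2)(1-c_1c_2)\ne0$, so $\beta=2/3$. For $a_3$, the zeros are simple parallel lines, so $\beta=1$.

*Two blurs.* Each pair has common zeros. The crossings of the Gaussian zero lines lie on neither of the other zero sets, and $a_1$ and $a_3$ share no zero line. The zero curve of $\hat a_2$ has a vertical or horizontal tangent only on the lines $c_1=1/2$ or $c_2=1/2$, and these are not zero lines. Thus all intersections are transversal, and $\beta=1/2$.

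*Three blurs.* At a common zero of $\hat a_2$ and $\hat a_3$, both $c_1$ and $c_2$ are algebraic. So $\hat a_1\neq0$ there, and $\beta=0$.

**Table 1.** Exact orders for Example 2.3. The last column is in the sense of Theorem 3.1.

| Case | Blurs | $\kappa(u)$ | PSNR after $k$ steps |
|---|---|---|---|
| I | Gaussian | $\log n$ | $k^{1/3}$ |
| II | out of focus | $(\log n)^{2/3}$ | $k^{3/7}$ |
| III | motion | $\log n$ | $k^{1/3}$ |
| IV–VI | any two | $(\log n)^{1/2}$ | $k^{1/2}$ |
| VII | all three | $1$ | $k$ |

## 3. Application to image restoration problems

Write $\mathrm{MSE}_k=n^{-2}\|x_{k+1}-u\|^2$. The PSNR corresponding to a mean square error $\mathcal E$ is $-10\log_{10}\mathcal E$.

We first record an estimate for (3). Since $B$ is $1$-Lipschitz, the line search returns $\tau\in[\gamma\mu,1]$. Let $z=\mathcal S_B(w)$. Using first $u\in T$, and then $z\in T$ together with the line search, we get
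$$\begin{aligned}\|z-u\|^2&\le\|w-u\|^2-\|w-z\|^2+2\tau\langle By,u-z\rangle\\&\le\|w-u\|^2-\|w-y\|^2-\|y-z\|^2+2\mu\|w-y\|\|y-z\|-2\tau\langle By,y-u\rangle\\&\le\|w-u\|^2-(1-\mu^2)\|w-y\|^2-2\tau\|y-u\|_M^2.\end{aligned}\tag{9}$$
The same estimate holds with $B_i,M_i$ in place of $B,M$.

**Theorem 3.1.** *Let $u$ be $p$-saturated and put $\theta=1/(1+2\beta)$. Define $\mathcal E_k$ in either of the following ways.*

*(a) $\mathcal E_k=\mathbb E\,\mathrm{MSE}_k$ for method (2), with fixed $\tau\in(0,1)$ and any nonrandom $x_1\in C$.*

*(b) $\mathcal E_k=\mathbb E\sup_{x_1\in C}\mathrm{MSE}_k$ for the method $x_{k+1}=\mathcal S_B(x_k)$.*

*Then, for all $k\ge k_0$ and $n\ge2k$,*
$$\exp(-Kk^\theta)\le\mathcal E_k\le\exp(-ck^\theta).$$
*In other words, the corresponding PSNR has exact order $k^\theta$.*

*Proof.* **Claim 1.** *The upper bound holds.*

Put $e_j=x_j-u$ and $t=k^\theta$. Since $t^{1+2\beta}=k$, inequality (5) is available. In case (a), the iterates lie in $C$ and
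$$\|e_{j+1}\|^2\le\frac1N\sum_i\|(I-\tau M_i)e_j\|^2\le\|e_j\|^2-\tau\|e_j\|_M^2.$$
We apply (5) to $x_j$. In case (b), we apply (5) to the point $y\in C$ in (3), and use (9) with $\|w-u\|^2\le2\|w-y\|^2+2\|y-u\|^2$. In both cases,
$$\|e_j\|^2\le Kt^{2\beta}\big(\|e_j\|^2-\|e_{j+1}\|^2\big)+4W_t.$$
Iterating, and using $\|e_1\|^2\le n^2$, we obtain for every start
$$\mathrm{MSE}_k\le\exp(-ckt^{-2\beta})+4W_t/n^2.$$
Since $kt^{-2\beta}=t$, taking expectations proves the claim.

**Claim 2.** *For $t\ge1$, let $\Gamma$ be as in (P). There are real functions $f,\nu$ with disjoint supports in $\Gamma$, and a number $\lambda\in[0,1]$, such that*
$$\|f\|=1,\qquad Mf=\lambda f+\nu,\qquad\lambda\le Kt^{-2\beta},\qquad f^2\ge\tfrac12t^{-1-2\beta}\ \text{ on }\operatorname{supp}f. \tag{10}$$

For nonempty $S\subset S_0$, let $\lambda(S)$ be the least eigenvalue of the compression of $M$ to $\ell^2(S)$. Put $\delta=t^{-1-2\beta}$ and choose $S$ minimizing $\lambda(S)+\delta|S|$. Comparison with $S_0$, using (8), gives $\lambda:=\lambda(S)\le Kt^{-2\beta}$. Let $f$ be a corresponding real unit eigenvector. Then $\nu=Mf-\lambda f$ vanishes on $S$.

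Suppose that $f(s)^2<\delta/2$ for some $s\in S$. The vector $f'=f-f(s)1_s$ has $\|f'\|^2>1/2$, and
$$\langle(M-\lambda)f',f'\rangle=f(s)^2(m(0)-\lambda)<\delta/2.$$
Thus $\lambda(S\setminus\{s\})<\lambda+\delta$, which contradicts the choice of $S$. This proves (10).

For the lower bounds we take $t=k^\theta$ if $\beta>0$, and $t=1$ if $\beta=0$. For $k\ge k_0$, fact (P) applies and $t+k\lambda\le Kk^\theta$.

**Claim 3.** *The lower bound holds in case (a).*

Fix one translate of $\Gamma$, and translate $f$ and $\nu$ with it. Prescribe black where $f-\nu>0$ and white where $f-\nu<0$. When this pattern occurs, every $v\in C$ satisfies
$$\phi(v):=\langle v-u,f\rangle=\sum_s|v(s)-u(s)|\,|f(s)|,\qquad\langle v-u,\nu\rangle\le0. \tag{11}$$
Replacing $(f,\nu)$ by $(-f,-\nu)$ exchanges black and white. The two resulting values of $\phi(x_1)$ have sum $\|f\|_1\ge1$. Since $x_1$ is nonrandom, we can choose the sign in advance so that $\phi(x_1)\ge1/2$.

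Consider step $j$, and put $z^i=P_C(x_j-\tau B_ix_j)$. If $|z^i(s)-u(s)|=1$ for some $i$ and some $s\in\operatorname{supp}f$, then (11) gives $\phi(x_{j+1})\ge|f(s)|/N$. Otherwise, on $\operatorname{supp}f$, the projections can only raise pixels with $f>0$ and lower pixels with $f<0$. In that case, by (10) and (11),
$$\phi(x_{j+1})\ge\phi(x_j)-\tau\langle x_j-u,Mf\rangle\ge(1-\tau\lambda)\phi(x_j).$$
By induction, $\phi(x_{k+1})^2\ge ct^{-1-2\beta}(1-\tau\lambda)^{2k}$. By Cauchy–Schwarz, this is a lower bound for the squared error on this translate. Summing over the translates in (P), we obtain
$$\mathcal E_k\ge ct^{-3-2\beta}p^{Kt}(1-\tau\lambda)^{2k}\ge\exp(-Kk^\theta).$$

**Claim 4.** *The lower bound holds in case (b).*

This time prescribe black where $f+\nu>0$ and white where $f+\nu<0$. Let $F$ and $V$ be the sums of the translates of $f$ and of $\nu$ over those places in (P) where the pattern occurs. Then
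$$MF=\lambda F+V,\qquad\langle F,V\rangle=0,\qquad\mathbb E\|F\|^2\ge cn^2t^{-2}p^{Kt}.$$
Start from $x_1=u+F\in C$. Suppose that $x_j=u+\sigma F$ with $0<\sigma\le1$, and let $\tau\le1$ be the step chosen by the line search. The projection onto $C$ removes the term $-\sigma\tau V$, so
$$y=u+\sigma(1-\tau\lambda)F,\qquad T=\{x:\langle V,x-u\rangle\ge0\}.$$
Next,
$$x_j-\tau By=u+\sigma(1-\tau\lambda+\tau^2\lambda^2)F-\sigma\tau(1-\tau\lambda)V,$$
and the projection onto $T$ removes the last term. Since $e^{-\lambda}\le1-\tau\lambda+\tau^2\lambda^2\le1$, induction gives $\|x_{k+1}-u\|\ge e^{-k\lambda}\|F\|$. Hence
$$\mathcal E_k\ge ct^{-2}p^{Kt}e^{-2k\lambda}\ge\exp(-Kk^\theta).$$
This completes the proof. ∎

We now return to the common problem (1) and to algorithm (4). The natural residual of (1) is
$$r(w)=\max_i\|w-P_C(w-B_iw)\|.$$

**Theorem 3.2.** *Let $u$ be $p$-saturated and $n\ge n_0$. The following statements hold with probability at least $1-2/n$.*

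*(i) We have $\Psi=\{u\}$. The least $L$ such that $\|w-u\|\le L\,r(w)$ for all $w\in H$ satisfies $L\asymp(\log n)^{2\beta}$.*

*(ii) Fix $\bar\alpha<\infty$. Every run of (4) with $x_1\in C$ and $0\le\alpha_k\le\bar\alpha$ satisfies, for all $k\ge1$,*
$$\|x_k-u\|\le\frac{K(\log n)^{2\beta}}{\sqrt k}\|x_1-u\|,\qquad\min_{k<j\le2k}\|x_j-u\|\le\frac{K(\log n)^{4\beta}}{k}\|x_1-u\|.$$

*Proof.* We work on the event constructed in the proof of Theorem 2.1(ii), and write $\kappa=\kappa(u)$.

(i) Put $e=w-u$, $r=r(w)$ and $y_i=P_C(w-B_iw)$. Then $\|y_i-u\|\le\|(I-M_i)e\|\le\|e\|$. By the projection inequality,
$$\langle M_ie,e\rangle\le\langle B_iw,w-y_i\rangle+\langle w-y_i,y_i-u\rangle\le2r\|e\|.$$
Since $y_1\in C$, it follows that
$$\|e\|\le r+\kappa\|y_1-u\|_M\le(1+\kappa)r+\kappa\sqrt{2r\|e\|}.$$
Thus $\|e\|\le6\kappa^2r$. This gives $\Psi=\{u\}$ and the upper bound on $L$.

For the lower bound, take $w=u+f_0\in C$ from Claim 5 of Theorem 2.1. Comparing Fourier multipliers and using (8), we get
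$$r(w)\le\max_i\|M_if_0\|\le N\|Mf_0\|\le K(\log n)^{-2\beta},$$
while $\|w-u\|=1$.

(ii) By (9), $u\in C_k$ for all $k$. Put $d_k=\|x_{k+1}-x_k\|$, and let $k\ge2$. The inclusion $x_{k+1}\in C_{k+1}$ and the choice of $\bar z_k$ give
$$\|z_k^i-w_k\|\le2d_k+2\bar\alpha d_{k-1},\qquad i=1,\dots,N.$$
In (3) we have $y=P_T(w-\tau Bw)$, so $\|\mathcal S_B(w)-y\|\le\mu\|w-y\|$. Also $\tau^{-1}\|w-P_C(w-\tau Bw)\|$ is nonincreasing in $\tau$, by monotonicity of the normal cone. Applying these facts to each $B_i$ yields
$$(1-\mu)\gamma\mu\,r(w_k)\le\max_i\|z_k^i-w_k\|.$$
By (i), we conclude that $\|x_k-u\|\le D(d_k+d_{k-1})$, where $D=K(\log n)^{2\beta}\ge1$.

Let $R=\|x_1-u\|$, which we may assume positive, and put $g_k=R^2-\|x_k-x_1\|^2$. Since $x_k=P_{C_k}x_1$ and $u,x_{k+1}\in C_k$,
$$\|x_k-u\|^2\le g_k\le2R\|x_k-u\|,\qquad d_k^2\le g_k-g_{k+1}.$$
Therefore
$$\frac{g_{k+1}^2}{4R^2}\le\|x_k-u\|^2\le2D^2(g_{k-1}-g_{k+1}). \tag{12}$$
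The numbers $q_j=g_{2j+1}/(8R^2D^2)\le1$ satisfy $q_j+q_j^2\le q_{j-1}$, and so $q_j\le2/(j+2)$. Thus $g_k\le KD^2R^2/k$, which gives the first estimate. Summing the right inequality of (12) over $k<j\le2k$ gives
$$k\min_{k<j\le2k}\|x_j-u\|^2\le4D^2g_k,$$
and the second estimate follows. ∎

## 4. Conclusions

For $p$-saturated images and fixed, finitely supported periodic blurs, one geometric exponent $\beta$ gives the exact order of the constrained condition number and of the error bound for the common variational inequality. It also gives the exact order of the PSNR in the two settings of Theorem 3.1.

The pixel constraint alone makes the condition number polylogarithmic, even for a single blur with spectral zeros. Further blurs can lower the exponent, and the type of a blur enters through the shape and order of its zeros. In Example 2.3, the PSNR grows like $k^{1/3}$ or $k^{3/7}$ with one blur, like $k^{1/2}$ with two, and like $k$ with three.

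These results are asymptotic, concern noise-free data, and do not cover photographs without random saturation. For algorithm (4) we have proved upper bounds only, and we do not claim that they are sharp.
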